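# Optimal Subtraction-Free Recurrences for the Naive Bayes NML, and How Approximation Beats Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Normalized Maximum Likelihood* (NML) of a Naive Bayes model with $L$ classes and $n$ data vectors is obtained from the $L$th power of a generating function. Repeated squaring computes this power in $\mathcal O(n^2\log L)$ operations. The Miller formula takes $\mathcal O(n^2)$, but it subtracts and can be unstable. We prove that for $3\le L\le n/8$, every algorithm built from exact, subtraction-free quadratic recurrences between normalizing terms, valid for all choices of leaves, needs $\Omega(n^2\log L)$ products. Handling all class numbers up to $L$ needs $\Omega(n^2\sqrt L)$, and the full table needs $\Omega(n^2L)$. All three bounds are tight. We then show that subtraction-free circuits with relative error $\varepsilon$ in each coefficient do better, for any nonnegative series. One power takes $\mathcal O(n^2\log\log(1/\varepsilon))$ operations, which for fixed $\varepsilon$ is optimal among circuits that only add and multiply. All powers up to $L\le n$ take $n^2$ times logarithmic factors.

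## 1 Introduction

In *Minimum Description Length* model selection, a model class is scored by the code length that its NML distribution gives to the data [15, 18]. The hard part of the score is a sum over all data sets of the given size. For Naive Bayes models, Kontkanen et al. [10] computed this sum in $\mathcal O(n^2\log L)$ operations with a convolution recurrence. Mononen and Myllymäki [11] wrote the sum as a coefficient of a power of a series, and removed the factor $\log L$ with the Miller formula.

The saving has a price. The Miller formula has coefficients of both signs, and in [11] it was found to lose accuracy quickly for some series, so the slower method was suggested for floating point work. Actuaries know the same instability from the compound binomial distribution [13]. Algorithms based on the fast Fourier transform reach nearly linear time even for the composition of series [8], but they subtract as well. Sheldon et al. [17], for example, found FFT convolution too inaccurate and fell back on the $\mathcal O(n^{2.5})$ form of the Brent–Kung method [2].

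It is natural to hope for another recurrence, as short as Miller's but with positive coefficients. We show that there is none, and then show what can be done instead. For $3\le L\le n/8$ and $\Lambda=\log(\log L/\varepsilon)$ the results are as follows.

| Terms wanted | Exact positive quadratic recurrences | Monotone circuits for general series, error $\varepsilon$ |
|---|---|---|
| $L$ classes, size $n$ | $\Theta(n^2\log L)$ | $\mathcal O(n^2\log\log\frac1\varepsilon)$ and $\Omega(n^2)$ |
| up to $L$ classes, size $n$ | $\Theta(n^2\sqrt L)$ | $\mathcal O(n^2\Lambda\log^2L)$ and $\Omega(n^2)$ |
| up to $L$ classes, sizes up to $n$ | $\Theta(n^2L)$ | $\mathcal O(n^2\Lambda\log^2L)$ and $\Omega(n^2\log L)$ |

The upper bounds in the middle column are classical [2, 10, 14]. To our knowledge they were the best subtraction-free bounds for general series, with or without approximation. Our main contributions are the matching lower bounds and the two algorithms in the last column.

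Several ingredients are borrowed. Splitting a series into a low and a high part comes from Brent and Kung [2], and Ritzmann [16] splits at many scales. Dyadic size classes, balanced halving and the concentration of random splits are used for subset sum and knapsack problems [1, 3, 4]. There it suffices to keep one copy of an optimal solution. Here every monomial must be counted with nearly its correct multiplicity.

## 2 The Problem

Consider a Naive Bayes model whose root has $j$ values and whose leaves have $K_1,\dots,K_m\ge2$ values. Let $\mathcal C_{NB}(j,K_1,\dots,K_m,s)$ be its normalizing term for $s$ data vectors, and let $\mathcal C_{MN}(K,s)$ be the multinomial normalizing term. The *basic series* is

$$V(z)=\sum_{k\ge0}v_kz^k,\qquad v_0=1,\qquad v_k=\frac{k^k}{k!}\prod_{i=1}^m\mathcal C_{MN}(K_i,k).$$

By [11, Theorem 1],

$$W(j,s):=[z^s]V(z)^j=\frac{s^s}{s!}\,\mathcal C_{NB}(j,K_1,\dots,K_m,s).\tag{1}$$

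We work with the table $W(j,s)$, $j\ge1$, $s\ge0$, and call $j$ the *row*.

A *recurrence program* starts with the entries $W(1,s)=v_s$ and $W(j,0)=1$. Each step computes a new entry from available ones by a formula

$$W(j,s)=\sum_i c_i\,W(j_i,s_i)\,W(j_i',s_i').\tag{2}$$

The real constants $c_i$ and the indices may be chosen freely at every step, but (2) must hold for all choices of leaves. Linear terms are included, since $W(j,0)=1$. The *cost* is the number of distinct products that the program forms. The program is *positive* if all $c_i>0$.

The recurrence $W(j+j',s)=\sum_kW(j,k)W(j',s-k)$ of [10] is positive. The Miller formula

$$W(L,s)=\sum_{k=1}^s\Big(\frac{(L+1)k}{s}-1\Big)W(1,k)\,W(L,s-k)\tag{3}$$

gives a recurrence program of cost $\mathcal O(n^2)$ for $W(L,n)$. That program is free of negative coefficients exactly when $L\ge n-1$.

## 3 Recurrences and the Naive Bayes

### 3.1 Independence of the Coefficients

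A recurrence might exploit some special property of the Naive Bayes series. We first rule this out.

**Lemma 1.** *A real polynomial in $v_1,\dots,v_n$ that vanishes for all choices of leaves is zero.*

*Proof.* We use the formula (see [12])

$$\mathcal C_{MN}(K,h)=\sum_{i=0}^h\binom hi\frac{(K-1)K\cdots(K+i-2)}{h^i}.$$

The right side is the Charlier polynomial of degree $h$ with parameter $a=h$, evaluated at $x=1-K$. The monic Charlier polynomials satisfy $xp_i=p_{i+1}+(i+a)p_i+ia\,p_{i-1}$ [9, Sect. 9.14]. Hence the zeros in $x$ are the eigenvalues of the symmetric tridiagonal matrix $J_h$ with diagonal entries $h+i$, $0\le i<h$, and off-diagonal entries $\sqrt{ih}$, $1\le i<h$.

The leading $h\times h$ block of $J_{h+1}$ is entrywise at least $J_h+I$. These matrices are nonnegative, so the largest eigenvalue strictly increases with $h$. Thus $\mathcal C_{MN}(K,h)$, as a polynomial in $K$, has a zero shared by no $\mathcal C_{MN}(K,h')$ with $h'<h$.

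Put $\chi_h=\prod_i\mathcal C_{MN}(K_i,h)$. By the above, distinct monomials in $\chi_1,\dots,\chi_n$ already differ on some model with one leaf. They are therefore distinct characters of the semigroup of leaf lists under concatenation. By Dedekind's lemma they are linearly independent. Each $v_h$ is a fixed positive multiple of $\chi_h$, which completes the proof. □

So every step (2) is a polynomial identity in the $v_k$. The *weight* of a monomial $v_{k_1}\cdots v_{k_t}$, where all $k_i\ge1$, is $k_1+\dots+k_t$, and its *degree* is $t$. With $Q(t,s)=[z^s](V-1)^t$ we have

$$W(j,s)=\sum_t\binom jtQ(t,s).$$

All monomials of $W(j,s)$ have weight $s$. Its degree is $\min(j,s)$, and its part of top degree is a positive multiple of $Q(\min(j,s),s)$.

### 3.2 The Structure of Positive Recurrences

Write $[j]=\{1,\dots,j\}$, $\mathbb N=\{0,1,\dots\}$ and $x_A=\sum_{i\in A}x_i$. The following lemma is the key to the lower bounds. Its use of finite differences is in the spirit of the classical proof of the Darmois–Skitovich theorem.

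**Lemma 2.** *Let $j\ge2$. Let $w(t,a)$, for $1\le t\le j-1$ and $0\le a\le N$, be real numbers with $w(t,a)=w(j-t,N-a)$. Suppose that*

$$\sum_{\emptyset\ne A\subsetneq[j]}w(|A|,x_A)\tag{4}$$

*has the same value for all $x\in\mathbb N^j$ with sum $N$. Then each $w(t,\cdot)$ agrees with a polynomial of degree at most $j-2$.*

*Proof.* For $j=2$ the sum (4) is $2w(1,x_1)$, so $w(1,\cdot)$ is constant.

Let $j\ge3$, and define the *reduction*

$$w'(t,a)=w(t,a)+w(t+1,a),\qquad 1\le t\le j-2.$$

It satisfies $w'(t,a)=w'(j-1-t,N-a)$. When $x_j=0$, the sum (4) equals the corresponding sum for $w'$ plus the constant $w(1,0)+w(j-1,N)$. So $w'$ satisfies the hypotheses with $j-1$ in place of $j$. By induction, with $\psi=-w(1,\cdot)$,

$$w(t,\cdot)=(-1)^t\psi+p_t,\qquad \deg p_t\le j-3.\tag{5}$$

By the symmetry of $w$, the sum (4) is twice the sum over the nonempty $A\subseteq[j-1]$. Substituting (5), we see that

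$$F(x_1,\dots,x_{j-1})=\sum_{A\subseteq[j-1]}(-1)^{|A|}\psi(x_A)$$

agrees with a polynomial of total degree at most $j-3$ on the points of $\mathbb N^{j-1}$ with sum at most $N$.

Let $Z_i$ be the operator that sets $x_i=0$. We have $Z_iF=0$ for every $i$, so $\prod_i(I-Z_i)$ fixes $F$. The same operator annihilates each monomial that omits a variable, and hence every polynomial of degree below $j-1$. Therefore $F=0$.

Taking $x=(a,1,\dots,1)$ gives $\Delta^{j-2}\psi(a)=\Delta^{j-2}\psi(0)$ for $0\le a\le N-j+2$, where $\Delta$ is the forward difference. So $\psi$ agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $j-2$. (For $N\le j-2$ this is automatic.) Now apply (5). □

**Lemma 3.** *Suppose that a positive program computes $W(j,j+N)$, where $j\ge2$ and $N\ge1$. Then there is a nonempty set $T\subseteq[j-1]$, closed under $t\mapsto j-t$, such that the following hold.*

1. *The step uses at least $(N-j+3)/2$ distinct products of degree $j$ and weight $j+N$.*
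2. *For each $t\in T$, the entry $W(t,t+a)$ is available for all but at most $j-2$ values $a\in[N]$.*
3. *If $j\ge3$ and $g$ is an integer with $1\le g\le N/2$, then $W(t,t+N-g)$ is available for some $t\in T$ with $t\ge jg/N$.*

*Proof.* Nothing cancels in (2), so every product has weight $j+N$ and degree at most $j$. A product of degree $j$ has no constant factor, since its other factor would be the new entry itself. Its factors therefore have degrees $t$ and $j-t$, and weights $t+a$ and $j-t+N-a$, for some $1\le t<j$ and $0\le a\le N$. If $a\ge1$, a factor of degree $t$ and weight $t+a$ can only be $W(t,t+a)$.

Take the part of degree $j$ in (2), and divide each coefficient equally between the two orders of the factors. This gives

$$Q(j,j+N)=\sum_{t,a}\binom jt\,w(t,a)\,Q(t,t+a)\,Q(j-t,j-t+N-a)\tag{6}$$

with $w(t,a)=w(j-t,N-a)\ge0$. If $w(t,a)>0$, then some product of degree $j$ has a factor of degree $t$ and weight $t+a$.

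Fix $x\in\mathbb N^j$ with sum $N$, and compare the coefficients of $v_{x_1+1}\cdots v_{x_j+1}$ in (6). On the left we get the number of distinct rearrangements $y$ of $x$. On the right we get $\sum_y\sum_t\binom jt w(t,y_1+\dots+y_t)$. The first $t$ entries of a random rearrangement come from a uniformly random $t$-subset of $[j]$. Dividing by the number of rearrangements thus shows that (4) equals $1$, and Lemma 2 applies.

Let $T$ consist of those $t$ for which $w(t,\cdot)$ is not identically zero. For $t\in T$, the function $w(t,\cdot)$ has at most $j-2$ zeros, which proves claim 2. A product accounts for at most two pairs $(t,a)$, which proves claim 1.

For claim 3, apply the reduction from the proof of Lemma 2 until three variables remain, and then once more. By that lemma,

$$f(a)=\sum_t\binom{j-3}{t-2}w(t,a)\ \text{ is affine},\qquad c=\sum_t\binom{j-2}{t-1}w(t,a)\ \text{ is constant}.$$

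Here $f\ge0$ and $c>0$, and the symmetry gives $f(0)+f(N)=c$. Hence

$$f(N-g)=\frac gNf(0)+\Big(1-\frac gN\Big)f(N)\ge\frac gN\,c.$$

Since $\binom{j-3}{t-2}=\frac{t-1}{j-2}\binom{j-2}{t-1}$, some $t$ with $w(t,N-g)>0$ satisfies $\frac{t-1}{j-2}\ge\frac gN$. For this $t$ we have $t\ge1+(j-2)g/N\ge jg/N$. □

### 3.3 The Lower Bounds

**Theorem 1.** *Let $3\le L\le n/8$. The least cost of a positive recurrence program is*

1. *$\Theta(n^2\log L)$ for the single entry $W(L,n)$;*
2. *$\Theta(n^2\sqrt L)$ for the entries $W(j,n)$ with $j\le L$;*
3. *$\Theta(n^2L)$ for the entries $W(j,s)$ with $j\le L$ and $s\le n$.*

*Proof.* The first upper bound is repeated squaring, and the third is repeated multiplication by $V$. For the second, let $b=\lceil\sqrt L\rceil$. Compute the rows $1,\dots,b$ and $2b,\dots,b^2$. Each wanted entry is then one convolution sum.

For the lower bounds we may assume that $n$ is large. Call a row $t$ with $2\le t\le L$ *heavy* if the program computes $W(t,t+a)$ for all but at most $n/8$ integers $a\in[n/2,3n/4]$. A heavy row contains at least $n/8-1$ such entries. By Lemma 3(1), each uses at least $3n/16$ products of its own degree and weight. These products are different for different entries, so each heavy row adds $\Omega(n^2)$ to the cost. Claim 3 follows at once.

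By Lemma 3(2), if the program computes $W(j,j+N)$ with $2\le j\le L$ and $N\ge3n/4$, then every $t\ge2$ in its set $T$ is heavy. In claim 2, every $j\in\{2,\dots,L\}$ is therefore a sum of two numbers, each of which is $1$ or a heavy row. This requires $\Omega(\sqrt L)$ heavy rows.

For claim 1, put $k=\lfloor\log_2L\rfloor$ and $g=\lfloor n/(8k)\rfloor$. As $n$ is large, $g\ge2$ and $g^2/n\ge\sqrt n$. Start with $(j_0,N_0)=(L,n-L)$. While $i<k$ and $j_i\ge2$, choose an available entry $W(j_{i+1},j_{i+1}+N_{i+1})$, with $j_{i+1}$ in the set $T$ of $W(j_i,j_i+N_i)$, as follows.

- If $j_i>g$, use Lemma 3(3). Then $N_{i+1}=N_i-g$ and $j_{i+1}\ge g^2/n\ge\sqrt n$.
- If $j_i\le g$, take $j_{i+1}=\max T\ge j_i/2$. By Lemma 3(2) we can choose $N_{i+1}\ge N_i-g$.

Throughout, $N_i\ge7n/8-kg\ge3n/4$. The rows $j_i$ strictly decrease, and those with $i\ge1$ and $j_i\ge2$ are heavy. Finally, $j_1\ge2$ and $j_i\ge2^{-i}\sqrt L$, so there are $\Omega(\log L)$ heavy rows. □

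The range in claim 1 is best possible up to the constant $8$, since for $L\ge n-1$ formula (3) gives a positive program of cost $\mathcal O(n^2)$.

## 4 Approximate Powers of Formal Power Series

We now allow arbitrary intermediate quantities and a small error. A *monotone circuit* has inputs $v_1,\dots,v_n$, positive constants, and binary addition and multiplication gates. The constant term $v_0$ is fixed to be $0$ or $1$. All series are taken modulo $z^{n+1}$, so multiplying by a polynomial of degree at most $d$ takes $\mathcal O(n(d+1))$ gates.

Write $F\preceq G$ if $G-F$ has nonnegative coefficients as a polynomial in $z$ and the inputs. For $0<\varepsilon\le1/4$, call $F$ an *$\varepsilon$-approximation* of $G$ if $(1-\varepsilon)G\preceq F\preceq G$. On nonnegative inputs, every coefficient of $F$ then has relative error at most $\varepsilon$, however small that coefficient is.

We first record what no approximation can achieve. The argument counts monomials in the manner of Schnorr and of Jerrum and Snir [6, 7].

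**Theorem 2.** *Let $v_0=1$ and $3\le L\le n$. Consider monotone circuits whose outputs are within some fixed factor of their targets on all positive inputs. The target $W(L,n)$ needs $\Omega(n^2)$ multiplications. The targets $W(j,s)$ with $j\le L$ and $s\le n$ need $\Omega(n^2\log L)$.*

*Proof.* Substituting $v_k=\tau^{y_k}$ and letting $\tau\to\infty$ shows that an output and its target have the same Newton polytope. So the output for $W(j,s)$ has only monomials of weight $s$ and degree at most $j$, and it contains every vertex monomial of $W(j,s)$. As nothing cancels, all monomials at a gate that contributes to an output have one common weight.

For the first claim take $v_av_bv_c$ with $1\le a<b$, $c>n/2$ and $a+b+c=n$. It is a vertex, obtained by maximizing the exponents of $v_c$, $v_b$ and $v_a$ in turn. Some gate multiplies two of these three variables, and the weights of its operands determine the triple. There are $\Omega(n^2)$ triples.

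For the second claim take $v_a^{j-1}v_b$ with $2\le j\le L$, $a\ge1$, $2(j-1)a<s\le n$ and $b=s-(j-1)a$. It is a vertex of $W(j,s)$, obtained by maximizing the exponents of $v_b$ and $v_a$ in turn. Follow it down from the output to the first multiplication that splits it into two nonconstant monomials. This gate has weight $s$ and degree $j$, so each operand has exactly the degree of its part of the monomial. The lighter operand thus has degree $t$ and weight $ta$ for some $t\ge1$. Hence the gate determines $(j,s,a)$. The number of these triples is

$$\sum_{j=2}^L\sum_{a\ge1}\max\big(0,\,n-2(j-1)a\big)=\Omega(n^2\log L).\qquad\square$$

For the algorithms we view $V^j$ as the sum of $v_{x_1}\cdots v_{x_j}z^{x_1+\dots+x_j}$ over all *words* $x\in\mathbb N^j$. Rearranging a word does not change its term. A sum over a set of words is therefore an $\varepsilon$-approximation of $V^j$ if the set contains at least a fraction $1-\varepsilon$ of the rearrangements of each word with sum at most $n$.

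We use the Chernoff bound for sampling without replacement, which follows from [5, Theorem 4]. If $Y$ is the sum of a sample of fixed size from a list of numbers in $[0,d]$, and $\mathbb EY\le\mu$, then

$$\Pr\big(Y\ge(1+\delta)\mu\big)\le\exp\Big(-\frac{\delta^2\mu}{3d}\Big),\qquad0<\delta\le1.\tag{7}$$

For a series $F$ and a real $d$, let $F_{\le d}$ be its part of degree at most $d$ in $z$.

## 5 Computation of the Normalizing Terms

### 5.1 A Single Power

Once the high terms of $V$ have been dealt with exactly, the remaining power can be obtained by squaring a shorter series.

**Theorem 3.** *For every $L\in\mathbb N$, an $\varepsilon$-approximation of $V^L$ has a monotone circuit of size $\mathcal O(n^2\log\log(1/\varepsilon))$. The implied constant is absolute.*

*Proof.* Let $1\le d\le n$, $S=V_{\le d/2}$, $B=V_{\le d}-S$ and $q=\min(j,\lfloor2n/d\rfloor)$. Since $B^i=0$ for $i>2n/d$,

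$$(V_{\le d})^j=H\cdot S^{j-q},\qquad H=\sum_{i=0}^q\binom jiB^iS^{q-i}.\tag{8}$$

Horner's rule in $B$ computes $H$ with $2q$ multiplications by $B$ or $S$. This takes $\mathcal O(qnd)=\mathcal O(n^2)$ gates.

Let $\lambda$ be the least power of two with $\lambda\ge54\ln(4/\varepsilon)$. The algorithm is as follows.

1. Apply (8) for $d=n,n/2,\dots,2n/\lambda$, stopping early if $d<1$. Multiplying the factors $H$ gives $V^L=G\cdot R^j$ exactly, with $R=V_{\le n/\lambda}$ and some $j\le L$.
2. If $n<\lambda$, so that $R$ is constant, or if $j\le1$, return $G\cdot R^j$.
3. Let $h=\lfloor j/2\rfloor$. Recursively, with $\lfloor2n/3\rfloor$ in place of $n$, compute an $\varepsilon/4$-approximation $P$ of $(R^h)_{\le2n/3}$.
4. Return $G\cdot P^2\cdot R^{j-2h}$.

Take a word of length $j$ with letters at most $n/\lambda$ and sum at most $n$, and rearrange it at random. By (7) with $\mu=n/2$ and $\delta=1/3$, its first $h$ letters sum to more than $2n/3$ with probability at most $e^{-\lambda/54}\le\varepsilon/4$. The same holds for the next $h$ letters. The output therefore lies between $(1-\varepsilon/2)(1-\varepsilon/4)^2V^L$ and $V^L$, so it is an $\varepsilon$-approximation.

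One level of the recursion takes $\mathcal O(n^2\log\lambda)$ gates. The total is

$$\sum_{i\ge0}\mathcal O\big((4/9)^in^2\log\log(4^{i+1}/\varepsilon)\big)=\mathcal O\big(n^2\log\log(1/\varepsilon)\big).\qquad\square$$

### 5.2 All the Powers

A short block of a random word contains few large letters. Neighbouring powers can therefore share a few precomputed products with the high part of $V$.

**Theorem 4.** *For $L\ge2$, one monotone circuit of size*

$$\mathcal O\big((n^2\log^2L+nL)\log(\log_2L/\varepsilon)\big)$$

*computes $\varepsilon$-approximations of all of $V,V^2,\dots,V^L$.*

*Proof.* Let $\lambda=\lceil6\ln(\log_2L/\varepsilon)\rceil$. Compute $V^M$ exactly for all $M=2^r\le L$ by repeated squaring. We treat each range $M\le j<2M$ separately. For $0\le\ell\le r$ put

$$d_\ell=\frac{2^{\ell+1}n}{\lambda M},\qquad S_\ell=V_{\le d_\ell},\qquad B_\ell=V-S_\ell,\qquad q_\ell=\min(\lambda,2^\ell-1).$$

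The dyadic intervals $[a,a+2^\ell)\subseteq[M,2M)$ form a binary tree, whose nodes we denote by $(a,\ell)$. A node stores series $X_0,\dots,X_{q_\ell}$, where $X_i$ stands for $V^aB_\ell^i$. We set $X_i=0$ for $i>q_\ell$.

1. At the root, compute $X_i=V^MB_r^i$ exactly.
2. At a node $(a,\ell)$ with $\ell\ge1$, let $h=2^{\ell-1}$ and $p=\min(\lambda,h)$. For $0\le u\le q_{\ell-1}$, set $Y_u=X_u$ for the left child $(a,\ell-1)$. For the right child $(a+h,\ell-1)$ set
$$Y_u=\big(S_\ell^{h-p}\big)_{\le\lambda d_\ell}\ \sum_{t=0}^p\binom htX_{u+t}\,S_\ell^{p-t}.\tag{9}$$
3. At either child, store
$$X_i'=\sum_{u=0}^i\binom iuY_u\,(S_\ell-S_{\ell-1})^{i-u},\qquad0\le i\le q_{\ell-1}.\tag{10}$$
4. At the leaf $(j,0)$, output $X_0$.

*Upper estimate.* Suppose that $X_i\preceq V^aB_\ell^i$ for all $i$, and let $(a',\ell-1)$ be a child. The binomial theorem gives $Y_u\preceq V^{a'}B_\ell^u$, and then $X_i'\preceq V^{a'}B_{\ell-1}^i$. By induction, the output at $(j,0)$ is $\preceq V^j$.

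*Lower estimate.* Let $(a_k,k)$, $\ell\le k\le r$, be the ancestors of $(a,\ell)$, including the node itself. Call a word $x$ of length $a+i$ *admissible* for this node if its last $i$ letters exceed $d_\ell$ and

$$\sum_{\nu>a_k}\min(x_\nu,d_k)\le\lambda d_k\qquad\text{for }\ell\le k\le r.\tag{11}$$

We claim that for $i\le q_\ell$, the series $X_i$ is $\succeq$ the sum over the admissible words of length $a+i$. This is clear at the root.

Let $x$ be admissible for a child $(a',\ell-1)$ of $(a,\ell)$, with length $a'+i$ and $i\le q_{\ell-1}$. Say that $t$ of its letters in the block of positions $(a,a']$ exceed $d_\ell$, and that $u$ of its last $i$ letters do. Condition (11) for $k=\ell$ gives $t+u\le\lambda$. Also $t\le h$ and $u\le h-1$. Hence $t\le p$ and $t+u\le q_\ell$.

Delete all letters after position $a$ that are at most $d_\ell$. This can only decrease the sums (11), so the result is an admissible word of length $a+t+u$ for the parent. The word $x$ is determined by the following data:

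- the shortened word, which by induction is counted in $X_{u+t}$;
- the positions of the $t$ and the $u$ retained letters, which are counted by the binomial coefficients in (9) and (10);
- for a right child, the $h-t$ letters deleted from the block, which by (11) have sum at most $\lambda d_\ell$ and so are counted in $(S_\ell^{h-p})_{\le\lambda d_\ell}S_\ell^{p-t}$;
- the $i-u$ letters deleted from the end, which lie in $(d_{\ell-1},d_\ell]$ and so are counted in $(S_\ell-S_{\ell-1})^{i-u}$.

For a left child the block is empty and $t=0$. In both cases, distinct admissible words give distinct terms in the expansion of $X_i'$. This proves the claim.

At the leaf $(j,0)$, rearrange at random a word with sum at most $n$. The $k$th sum in (11) has fewer than $2^k$ terms, so its mean is at most $2^kn/M=\lambda d_k/2$. By (7) with $\delta=1$, the condition fails with probability at most $e^{-\lambda/6}$. It never fails for $k=0$. The word is thus admissible with probability at least $1-re^{-\lambda/6}\ge1-\varepsilon$.

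*Size.* The root takes $\mathcal O(\lambda n^2)$ gates. The truncated power in (9) is computed once per level by repeated squaring. Its degree bound $\lambda d_\ell=2^{\ell+1}n/M$ grows geometrically with $\ell$, so these powers take $\mathcal O(rn^2)$ gates in all.

By Horner's rule, (9) and (10) take $\mathcal O(\lambda^2nd_\ell+p^2n)$ gates per node. Level $\ell$ has $M/2^\ell$ nodes. The first term thus contributes $\mathcal O(\lambda n^2)$ per level. The second contributes $\mathcal O(\lambda nM)$ over all levels, because $\sum_\ell\min(\lambda,2^\ell)^2/2^\ell=\mathcal O(\lambda)$. One range therefore costs $\mathcal O(\lambda((r+1)n^2+nM))$. Summing over $M$ proves the theorem. □

By (1), Theorems 3 and 4 give the Naive Bayes normalizing terms. The basic series is obtained beforehand, without subtraction, by steps 1–3 of [11, Theorem 3]. Taking $v_0=0$ and $L=n$ gives a further consequence, which covers compound distributions with an arbitrary counting distribution.

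**Corollary 1.** *For nonnegative series $F$ and $U$ with $U(0)=0$, an $\varepsilon$-approximation of $F(U(z))$ modulo $z^{n+1}$ takes $\mathcal O(n^2\log^2n\,\log(\log_2n/\varepsilon))$ additions and multiplications of nonnegative numbers.*

The circuits are stable in floating point arithmetic, barring overflow and underflow. Let $\eta$ be the unit roundoff, and let inputs and constants be rounded once. By induction, a gate of weight $s\ge1$ and depth $D$ is computed within a factor between $(1-\eta)^{s(2D+1)}$ and $(1+\eta)^{s(2D+1)}$. For $L\le n$, mantissas of $\mathcal O(\log(n/\varepsilon))$ bits therefore give total relative error $\mathcal O(\varepsilon)$.

## 6 Concluding Remarks

For $3\le L\le n/8$, the algorithm of [10] is optimal up to a constant factor among exact positive quadratic recurrences that hold for all Naive Bayes models. Within this class of recurrences, the factor $\log L$ saved in [11] is bought by subtraction. For any fixed relative error, a monotone circuit achieves the same saving, and at a logarithmic overhead it yields all class numbers at once.

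The lower bounds concern the stated models. Theorem 2 is about general nonnegative series, so it does not exclude faster approximations tailored to the Naive Bayes series. Theorem 1 does not cover exact circuits with arbitrary intermediate values. Whether such circuits can beat $n^2\log L$ for one power, or $n^2L$ for the table, without subtracting remains open.

## References

[1] K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. In *ICALP*, 2019.

[2] R. P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. *Journal of the ACM*, 25(4):581–595, 1978.

[3] K. Bringmann. A near-linear pseudopolynomial time algorithm for subset sum. In *SODA*, 2017.

[4] K. Bringmann and A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593, 2023.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

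[6] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2(3):305–315, 1976.

[7] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[8] Y. Kinoshita and B. Li. Power series composition in near-linear time. arXiv:2404.05177, 2024.

[9] R. Koekoek, P. A. Lesky, and R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, 2010.

[10] P. Kontkanen, P. Myllymäki, W. Buntine, J. Rissanen, and H. Tirri. An MDL framework for data clustering. In *Advances in Minimum Description Length: Theory and Applications.* MIT Press, 2005.

[11] T. Mononen and P. Myllymäki. Fast NML computation for Naive Bayes models. In *Discovery Science*, 2007.

[12] T. Mononen and P. Myllymäki. Computing the multinomial stochastic complexity in sub-linear time. In *Probabilistic Graphical Models*, 2008.

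[13] H. H. Panjer and S. Wang. On the stability of recursive formulas. *ASTIN Bulletin*, 23(2), 1993.

[14] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2(1):60–66, 1973.

[15] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42(1):40–47, 1996.

[16] P. Ritzmann. A fast numerical algorithm for the composition of power series with complex coefficients. *Theoretical Computer Science*, 44:1–16, 1986.

[17] D. Sheldon, K. Winner, and D. Sujono. Learning in integer latent variable models with nested automatic differentiation. arXiv:1806.03207, 2018.

[18] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:3–17, 1987.
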